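# Sharp limits of k-th largest norm shrinkage in well-conditioned Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The $k$-th largest norm (KAN) estimator of Gao (2016) is least squares over a ball that interpolates between the $\ell_\infty$ and $\ell_1$ balls. We measure how far it can be improved by the ratio of its worst-case risk on this ball to the minimax risk. The setting is linear regression with Gaussian errors and $p\le n$ standardized covariates whose Gram matrix has bounded condition number. We find the order of both risks for every $k$ and every radius. The ratio is bounded at the two ends of the family but reaches the order $(p/\log p)^{1/3}$ in between. With $k$ held fixed, no choice of the shrinkage parameter avoids this loss. No sign- and permutation-invariant norm has a ratio of larger order. Under orthogonal designs, the largest ratio is asymptotically $\{3p/(4\log p)\}^{1/3}$ over all such norms and $\{3p/(2\pi\log p)\}^{1/3}$ over the KAN family. Finally, a group KAN with two unequal groups reaches the order $(p^2/\log p)^{1/5}$. This is the largest order possible for a sign-invariant norm that gives all coordinate vectors the same length.

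**Keywords:** Constrained least squares | Group shrinkage | $k$-th largest norm | Minimax risk | Symmetric norm

## 1 Introduction

Suppose that we observe

$$y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X$ is a fixed $n\times p$ matrix, $p\ge2$, and $\beta$ is to be estimated under squared Euclidean loss. We assume throughout that $C=X'X/n$ satisfies

$$C_{jj}=1\ \ (1\le j\le p),\qquad \kappa^{-1}I\preceq C\preceq\kappa I\tag{2}$$

for a constant $\kappa\ge1$. Thus $p$ may grow with $n$ but cannot exceed it.

Many shrinkage estimators have the form

$$\hat\beta_K=\arg\min_{b\in K}\|y-Xb\|_2^2,\qquad K=\{b:N(b)\le s\},\tag{3}$$

for a norm $N$ and a radius $s>0$. The $\ell_1$ norm gives the LASSO (Tibshirani 1996), and the $\ell_\infty$ norm gives the iLASSO (Zhao et al. 2009). Gao (2016) joined the two through

$$\|b\|_{(k)}=\sum_{j=1}^k|b|_{(j)},\qquad |b|_{(1)}\ge\dots\ge|b|_{(p)},$$

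a member of the SLOPE family (Bogdan et al. 2015). The resulting estimator is called KAN. When the covariates are divided into groups of sizes $p_g$, the norm $\sum_g\|b_g\|_{(k_g)}$ gives the group KAN (GKAN). Gao studied the zero pattern of KAN for fixed $p$ and the degrees of freedom of both estimators, but gave no bounds on their estimation risk.

The most favorable situation for (3) is that the constraint is known to be correct. Define

$$R(K)=\sup_{\beta\in K}E\|\hat\beta_K-\beta\|_2^2,\qquad M(K)=\inf_{\tilde\beta}\sup_{\beta\in K}E\|\tilde\beta-\beta\|_2^2,$$

where the infimum is over all estimators and $\sigma$ is known. The *gap* of the norm is

$$\Gamma(N)=\sup_{s>0}\frac{R(K)}{M(K)}.$$

It is the largest factor by which another estimator can improve on (3) over the same ball.

Gaps have been studied mainly for orthogonal designs. Zhang (2013) and Chatterjee (2014) gave convex sets on which least squares is suboptimal, by a factor of order $\sqrt p$ in Chatterjee's example. Prasadan and Neykov (2024) added further examples, including pyramids. They also showed that, up to logarithms, $R(K)$ is at most the geometric mean of $M(K)$ and $\sigma^2p/n$.

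Among norms invariant under signs and permutations, the largest gaps that we know of come from $\ell_\alpha$ balls with $1<\alpha<2$ (Prasadan and Neykov 2024; Aolaritei et al. 2025). The bounds of Aolaritei et al. give a gap of at least $p^{3-\alpha-2/\alpha}$ up to logarithms, and this exponent never exceeds $3-2\sqrt2\approx0.172$. In related work, Shang (2026) studied the risk at individual parameter values, with the polar body of the KAN ball among the examples. Neykov (2026) constructed fast, nearly optimal estimators for symmetric norm balls.

In this paper, we show that the largest exponent for such norms is $1/3$ and that KAN attains it. We determine the logarithmic factor and, for orthogonal designs, the leading constant. If permutation invariance is relaxed to equal length of the coordinate vectors, the largest exponent becomes $2/5$, and GKAN attains it.

Section 2 gives the risk of KAN. Section 3 treats general symmetric constraints, and Sect. 4 treats GKAN. Section 5 discusses the scope of the results. All proofs are collected in the Appendix.

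## 2 The risk of the KAN shrinkage operator

We choose units so that $\sigma^2/n=1$. For other units, replace $s$ by $\sqrt n\,s/\sigma$ and multiply the risks by $\sigma^2/n$; the gap does not change. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\kappa$. We write $B_\alpha$ for the unit $\ell_\alpha$ ball and $M_0(K)$ for the minimax risk when $C=I$.

### 2.1 Two bounds for sign-invariant constraints

A norm is *absolute* if it is invariant under changes of sign of the coordinates. Decreasing the absolute value of a coordinate then never increases the norm. For a ball $K$ of such a norm, put

$$D(K)=\max_{\theta\in K}\|\theta\|_2,\qquad m(K)=\max_{\theta\in K}\sum_{j=1}^p\min(\theta_j^2,1).$$

We use the classical minimax rate of the $\ell_1$ ball in $\mathbb R^p$,

$$M_0(sB_1)\asymp\psi_p(s):=\min\{s^2,\ s\sqrt{\log(ep/s)}\},\qquad 0<s\le p.\tag{4}$$

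It is due to Donoho and Johnstone (1994a); see Aolaritei et al. (2025, Eq. (9b)) for this nonasymptotic form.

**Lemma 1** *Let $K$ be a ball of an absolute norm. Then*

(i) $\kappa^{-1}M_0(K)\le M(K)\le\kappa M_0(K)$;

(ii) $M_0(K)\ge(1-2\tau^2)\|\theta\|_2^2$ *whenever $\theta\in K$ and $\|\theta\|_\infty\le\tau\le1$. In particular, $M(K)\gtrsim m(K)$.*

**Lemma 2** *For a ball $K$ of an absolute norm $N$, we have $R(K)\lesssim\sqrt{p\,m(K)}$. Consequently,*

$$R(K)/M(K)\lesssim\sqrt{p/M(K)}\qquad\text{and}\qquad\Gamma(N)\lesssim\sqrt p.$$

Lemma 1 is standard, and its second part is the hyperrectangle method of Donoho et al. (1990). Lemma 2 is a version of Corollary 2.12 of Prasadan and Neykov (2024). For absolute norms it has a short proof with no logarithmic factors.

### 2.2 KAN estimator

Let $K_{k,s}=\{b:\|b\|_{(k)}\le s\}$.

**Theorem 1** *Assume (1) and (2), and let $1\le k\le p$. For $0<s\le k$,*

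$$M(K_{k,s})\asymp\psi_p(s)+\frac{ps^2}{k^2},\qquad R(K_{k,s})\asymp\psi_p(s)+\frac{ps^2}{k^2}+\min\Big\{s^2,\frac{sp}{k}\Big\},\tag{5}$$

*and the LASSO with the same radius $s$ attains the minimax rate on $K_{k,s}$. For $s>k$, both risks are of order $p$. Moreover,*

$$\Gamma(\|\cdot\|_{(k)})\asymp1+\min\Big\{\frac{k^2}{p},\ \frac{p/k}{\sqrt{\log(ep/k)}}\Big\}.\tag{6}$$

The gap is therefore bounded only when $k\lesssim\sqrt p$ or $k\gtrsim p$. In the first case, either the zero estimator or ordinary least squares is already rate optimal. In the second, the norm is within a constant factor of the $\ell_1$ norm. The maximum of (6) has order $(p/\log p)^{1/3}$ and is reached at

$$k\asymp p^{2/3}(\log p)^{-1/6}.$$

There the LASSO improves on KAN by this factor in worst-case risk over KAN's own ball, for instance at $s=p/k$.

One might hope to remove the last term of (5) by choosing the amount of shrinkage from the data. Define the *solution path* of $N$ as the set of all solutions of (3) over all radii, together with all minimizers of $\|y-Xb\|_2^2+\lambda N(b)$ over $\lambda\ge0$.

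**Theorem 2** *Assume (1) and (2), $4\le k\le p/(20\kappa)$ and $0<s\le k$. Let $q=\lceil sk/p\rceil$, and let $\beta\in K_{k,s}$ have $q$ coordinates equal to $s/q$ and the others zero. With probability at least $1/2$, every $\hat\beta$ on the solution path of $\|\cdot\|_{(k)}$ satisfies*

$$\|\hat\beta-\beta\|_2^2\ge\frac{\min\{s^2,\ sp/k\}}{512\kappa^2}.$$

Thus, for the given $k$, the loss persists under any information criterion, cross validation or oracle tuning. Keeping the noise out of the fit requires a Lagrange multiplier of order $p/k$, and every large coefficient is then shrunk by that amount. Aolaritei et al. (2025) used the same mechanism for $\ell_\alpha$ balls. Geometrically, a spike and the cube inside $K_{k,s}$ span a set resembling the pyramids of Prasadan and Neykov (2024).

## 3 The largest gap of a symmetric constraint

### 3.1 The order of the gap

An absolute norm is *symmetric* if it is invariant under all permutations of the coordinates. It is *transitive* if it is invariant under some group of permutations that can carry any coordinate to any other. Transitive norms include all symmetric norms. They also include the group LASSO norm (Yuan and Lin 2006) with equal group sizes and weights, and the GKAN norm with equal $p_g$ and equal $k_g$.

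**Theorem 3** *Assume (1) and (2). Every transitive norm satisfies*

$$\Gamma(N)\lesssim(p/\log p)^{1/3}.$$

*By (6), this order is attained by a KAN norm.*

The proof balances two requirements. A large error for least squares needs a long vector in $K$, and symmetry then supplies many orthogonal long vectors, which raise the minimax risk. On the other hand, Lemma 2 shows that a large minimax risk leaves little room for a gap.

### 3.2 The leading constant

**Theorem 4** *Assume (1) with $X'X=nI$. As $p\to\infty$,*

$$\sup_{N\ \mathrm{symmetric}}\Gamma(N)\sim\Big(\frac{3p}{4\log p}\Big)^{1/3},\qquad \max_{1\le k\le p}\Gamma(\|\cdot\|_{(k)})\sim\Big(\frac{3p}{2\pi\log p}\Big)^{1/3}.$$

**Remark 1** KAN attains the fraction $(2/\pi)^{1/3}\approx0.86$ of the largest gap. Its ball is the convex hull of an $\ell_1$ ball and a cube. The remaining factor is gained by replacing the cube with a truncated Euclidean ball of the same Euclidean radius.

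## 4 Composite KAN constraints with unequal groups

An absolute norm is *normalized* if $N(e_j)=1$ for every coordinate vector $e_j$. Every GKAN norm is normalized, whatever the values of $p_g$ and $k_g$.

**Theorem 5** *Assume (1) and (2).*

(i) *Every normalized absolute norm satisfies $\Gamma(N)\lesssim(p^2/\log p)^{1/5}$.*

(ii) *Let $s=(p/\sqrt{\log p})^{1/5}$ and $d=\lceil s\sqrt{\log p}\rceil$. Let $K$ be the GKAN ball of radius $s$ with two groups and*

$$(p_1,k_1)=(d,1),\qquad(p_2,k_2)=(p-d,\lceil s^3\rceil).$$

*Let $\beta$ equal $s$ on the first group and $0$ on the second. For $p$ sufficiently large in terms of $\kappa$, with probability at least $1/2$, every $\hat\beta$ on the solution path satisfies*

$$\|\hat\beta-\beta\|_2^2\gtrsim(p^2/\log p)^{1/5}M(K).$$

*In particular, the order in (i) is attained.*

**Remark 2** The group assignment in (ii) is entirely correct: one group is active and the other is null. The loss arises because the two groups share one constraint. By Theorem 3, a loss of this order cannot occur with equal $p_g$ and equal $k_g$.

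## 5 Discussion

Under (1) and (2), each of Gao's two estimators has the largest order of gap within a natural class of norms. KAN does so among symmetric and transitive norms, and GKAN among normalized absolute norms.

The lower bounds concern estimation with the factors $k$ or $k_g$ held fixed. They do not rule out a good joint choice of $k$ and $s$, since the KAN family contains both the LASSO and ordinary least squares. They also make no claim about variable selection.

Some questions remain. Designs with $p>n$ are not covered. We have not determined the leading constant in Theorem 5. The example in that theorem does not follow the rule $k_g=r\,p_g$ that Gao proposed for computation, and the exact gap under that rule with unequal groups is left open.

## Appendix

We abbreviate $R(K),M(K),D(K),m(K)$ to $R,M,D,m$. For an estimate $\hat\beta$, put

$$\xi=X'\varepsilon/n\sim N(0,C),\qquad w=\hat\beta-\beta,\qquad r=X'(y-X\hat\beta)/n=\xi-Cw.$$

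Each $\xi_j$ is standard normal. The estimate $\hat\beta_K$ maximizes $r'b$ over $b\in K$. If $\beta\in K$, this gives

$$\kappa^{-1}\|w\|_2^2\le w'Cw\le\xi'w.\tag{7}$$

Hence $R\le\kappa^2p$, and clearly $R\le4D^2$. It also follows from (7) that

$$\xi'w\le U+V\|w\|_2\quad\Longrightarrow\quad\|w\|_2^2\le2\kappa U+\kappa^2V^2.\tag{8}$$

A point $\hat\beta$ on the solution path is the least squares estimate over the ball of radius $N(\hat\beta)$. Writing $N^*$ for the dual norm, we therefore have

$$r'\hat\beta=N^*(r)N(\hat\beta).\tag{9}$$

If $r\ne0$, this says that $r/N^*(r)$ is a subgradient of $N$ at $\hat\beta$.

Since $\|b\|_{(k)}=\max\{z'b:\|z\|_\infty\le1,\ \|z\|_1\le k\}$, duality gives

$$\|z\|_{(k)}^*=\max\{\|z\|_\infty,\|z\|_1/k\},\qquad K_{k,s}=\operatorname{conv}\{sB_1\cup(s/k)B_\infty\}.\tag{10}$$

For a nonempty index set $J$, the variable $\|\xi_J\|_1$ has mean $\sqrt{2/\pi}\,|J|$. Its variance is at most $\kappa|J|$ by the Gaussian Poincaré inequality. The inequalities of Chebyshev and Markov yield

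$$P(\|\xi_J\|_1<|J|/2)\le12\kappa/|J|,\qquad P(\|\xi_J\|_2^2>4|J|)\le1/4.\tag{11}$$

### Proof of Lemma 1

(i) The ordinary least squares estimate is sufficient and has law $N(\beta,C^{-1})$. Adding independent Gaussian noise turns $N(\beta,\kappa^{-1}I)$ into this law, and turns this law into $N(\beta,\kappa I)$. Therefore

$$\kappa^{-1}M_0(\sqrt\kappa K)\le M(K)\le\kappa M_0(K/\sqrt\kappa).$$

Now use $K/\sqrt\kappa\subseteq K\subseteq\sqrt\kappa K$.

(ii) Give the coordinates of $\theta$ independent uniform signs. For a coordinate of size $t\le1$ observed as $Y$, the posterior mean is $t\tanh(tY)$. The Bayes risk is

$$t^2\{1-E\tanh^2(tY)\}\ge t^2\{1-t^2(1+t^2)\}\ge t^2(1-2t^2).$$

Summing proves the first claim. Applying it to the vector with coordinates $\min(|\theta_j|,1)/2$, for any $\theta\in K$, gives $M_0\ge m/8$. □

### Proof of Lemma 2

Let $T=\{j:|w_j|>2\}$. Since $w/2\in K$, we have $|T|\le m$ and $\|w_{T^c}\|_2\le2\sqrt m$. Thus

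$$\xi'w\le2\sqrt m\|\xi\|_2+\|\xi_T\|_2\|w\|_2,\qquad \|\xi_T\|_2^2\le\Big(m\sum_j\xi_j^4\Big)^{1/2}.$$

By (8) and Jensen's inequality, $R\le(4\kappa+\sqrt3\kappa^2)\sqrt{pm}$. Lemma 1 then gives $R/M\lesssim\sqrt{p/M}$, which is $\lesssim\sqrt p$ if $m\ge1$. If $m<1$, then $K\subseteq B_\infty$, so $R\le4D^2=4m\lesssim M$. □

### Proof of Theorem 1

If $s>k$, then $K_{k,s}\supseteq B_\infty$ and $p\lesssim M\le R\lesssim p$. Assume from now on that $s\le k$, and put $a=p/k$.

*Upper bound for $R$.* Let $\tau=\sqrt{2\log(ep/s)}$. Write $\xi=\xi^{(1)}+\xi^{(2)}$, where $\xi^{(1)}$ is $\xi$ clipped coordinatewise to $[-\tau,\tau]$. With $\phi$ the standard normal density,

$$E\|\xi^{(2)}\|_2^2=2p\int_0^\infty u^2\phi(u+\tau)\,du\le pe^{-\tau^2/2}\le s.$$

By (10), $\xi'w\le2s(\tau+\|\xi\|_1/k)+\|\xi^{(2)}\|_2\|w\|_2$. Hence (8) gives $R\lesssim s\tau+sa$. Also $R\le4D^2\le4s^2+4ps^2/k^2$. Taking the smaller bound,

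$$R\lesssim ps^2/k^2+\min(s^2,s\tau)+\min(s^2,sa).$$

This is the upper bound in (5). The case $k=p$ gives $R(sB_1)\lesssim\psi_p(s)$.

*The minimax risk.* The ball contains $sB_1$ and $(s/k)B_\infty$, so (4) and Lemma 1 give the lower bound for $M$.

For the upper bound, use (10) to write $\beta=u+v$ with $u\in sB_1$ and $\|v\|_2\le s\sqrt p/k$. The LASSO is $\Pi(\beta+C^{-1}\xi)$, where $\Pi$ projects onto $sB_1$ in the norm $(b'Cb)^{1/2}$. This projection is nonexpansive in that norm, so

$$\|\Pi(\beta+C^{-1}\xi)-\beta\|_2\le\|\Pi(u+C^{-1}\xi)-u\|_2+(\kappa+1)\|v\|_2.$$

Its risk on $K_{k,s}$ is therefore $\lesssim\psi_p(s)+ps^2/k^2$.

*Lower bound for $R$.* Since $R\ge M$, it remains to prove $R\gtrsim\min(s^2,sa)$. If $k\le3$, this follows from $ps^2/k^2\ge s^2/3$. If $a<20\kappa$, it follows from $\min(s^2,sa)\le20\kappa\,\psi_p(s)$. All other cases follow from Theorem 2, which is proved independently below.

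*The gap.* By (5), $\Gamma\asymp1+\sup_{s\le k}F(s)$, where

$$F(s)=\frac{\min(s^2,sa)}{\psi_p(s)+s^2a^2/p}.$$

Clearly $F(s)\le p/a^2=k^2/p$. Since $p/s\ge a$, we have $\psi_p(s)\ge\min\{s^2,s\sqrt{\log(ea)}\}$, and so $F(s)\le a/\sqrt{\log(ea)}$. This proves the upper bound in (6).

The lower bound is trivial if $a>\sqrt p$. Otherwise take $s=\max(a,p/a^2)\le k$. Then $\min(s^2,sa)=sa$ and $\psi_p(s)\le s\sqrt{2\log(ea)}$. Also $p/(sa)=\min(p/a^2,a)$. Hence

$$F(s)\ge\tfrac12\min\{a/\sqrt{2\log(ea)},\ p/a^2\}.\qquad□$$

### Proof of Theorem 2

Let $S$ be the support of $\beta$, and put $a=p/k$, $h=s/q$ and $\delta=1/(16\kappa)$. The assumptions give

$$q\le k/20+1\le k/2,\qquad h\le a,\qquad \tfrac12\min(s^2,sa)\le h^2q\le sa\le p.$$

Since $p\ge80\kappa$, (11) shows that with probability at least $1/2$ both $\|\xi\|_1\ge p/2$ and $\|\xi_S\|_2\le2\sqrt q$. On this event, suppose that a point on the path has $\|w\|_2<\delta h\sqrt q$. Put $\Lambda=\|r\|_{(k)}^*$. By (10),

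$$\Lambda\ge\frac{\|\xi\|_1-\kappa\sqrt p\|w\|_2}{k}\ge\frac{p/2-p/16}{k}>\frac a4.\tag{12}$$

At least $q$ of the $k+1$ largest coordinates of $\hat\beta$ lie outside $S$. Hence $|\hat\beta|_{(k+1)}\le\|w\|_2/\sqrt q<\delta h$.

At least $q/2$ indices $j\in S$ satisfy $|w_j|\le\sqrt2\,\delta h$, and for these $|\hat\beta_j|>|\hat\beta|_{(k+1)}$. At such an index the norm has partial derivative $\operatorname{sgn}(\hat\beta_j)$, so (9) gives $|r_j|=\Lambda$. Therefore

$$\Lambda\sqrt{q/2}\le\|r_S\|_2\le2\sqrt q+h\sqrt q/16.$$

This gives $\Lambda\le3+a/11$, which contradicts (12) because $a\ge20$. Every point on the path thus has $\|w\|_2^2\ge\delta^2h^2q$. □

### Proof of Theorem 3

By Lemma 2, we may assume that $p$ is large. We first show that

$$M\gtrsim\min\{t^2,\ t\sqrt{\log p}\}\qquad\text{for }0<t\le\min(D,p^{2/5}).\tag{13}$$

Choose $\theta\in K$ with $\|\theta\|_2=t$, and let $T=\{j:|\theta_j|>1\}$. If $|T|>\sqrt p$, then $m>\sqrt p\ge t\sqrt{\log p}$. If $\|\theta_{T^c}\|_2^2\ge t^2/2$, then $m\ge t^2/2$. In both cases Lemma 1 gives (13).

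Otherwise the vector $v$ that agrees with $\theta$ on $T$ and vanishes elsewhere lies in $K$. It has at most $\sqrt p$ nonzero entries, and $\|v\|_2^2\ge t^2/2$. Let $\pi$ be uniform on the transitive group. For every index set $U$,

$$E\|(\pi v)_U\|_2^2=\frac{|U|}{p}\|v\|_2^2.$$

If $|U|\le p/2$, some $\pi$ therefore satisfies $\|(\pi v)_{U^c}\|_2\ge t/2$, and this restricted vector belongs to $K$.

Repeat this step, taking $U$ to be the union of the supports already used. We obtain $L=\lfloor\sqrt p/2\rfloor$ vectors in $K$ with disjoint supports and lengths at least $t/2$. Hence $K$ contains an isometric copy of the $\ell_1$ ball of radius $t/2$ in $\mathbb R^L$. By (4) and Lemma 1, $M\gtrsim\psi_L(t/2)$. Since $\log(L/t)\gtrsim\log p$, (13) follows.

Put $D_0=(p\sqrt{\log p})^{1/3}$. If $D\le D_0$, then (13) and $R\le4D^2$ give

$$R/M\lesssim1+D/\sqrt{\log p}\lesssim(p/\log p)^{1/3}.$$

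If $D>D_0$, then (13) gives $M\gtrsim D_0\sqrt{\log p}$. Lemma 2 yields $R/M\lesssim\sqrt{p/M}\lesssim(p/\log p)^{1/3}$. □

### Proof of Theorem 4

Put $h^2=(4/3)\log p$. Let $\gamma=1$ for the class of symmetric norms and $\gamma=\sqrt{2/\pi}$ for the KAN family. In both cases we must show that the largest gap is asymptotic to $(\gamma^2p/h^2)^{1/3}$.

*Upper bound.* It suffices to consider sequences of balls with $R/M\gtrsim(p/\log p)^{1/3}$. For these, Lemma 2 gives $M\lesssim D_0\sqrt{\log p}$. Then (13) with $t=\min(D,p^{2/5})$ gives $D\lesssim D_0$. Applying (13) with $t=D$ gives $R/M\lesssim1+D/\sqrt{\log p}$, so $D\gtrsim D_0$. Thus

$$D=p^{1/3+o(1)},\qquad m\lesssim M=p^{1/3+o(1)}.\tag{14}$$

We prove three inequalities.

(a) $R\le(1+o(1))D^2$. Let $\Pi$ be the Euclidean projection onto $K$. Since $I-\Pi$ is nonexpansive,

$$\|\Pi(\beta+\xi)-\beta\|_2\le\|\beta\|_2+\|\Pi(\xi)\|_2.$$

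Because the norm is absolute, $|\Pi(\xi)_j|\le|\xi_j|$ for every $j$. Hence $\|\Pi(\xi)\|_2^2\le\max(1,\|\xi\|_\infty^2)\,m$. The expectation of this bound is $O(m\log p)=o(D^2)$.

(b) $R\le(\gamma+o(1))\sqrt{pM}$. By (7) and $E\xi'\beta=0$, we have $R\le E\max_{\theta\in K}\xi'\theta$.

For a symmetric norm, split $\theta$ according to whether $|\theta_j|\le\tau=1/\log p$. By Lemma 1, the small part has squared length at most $M/(1-2\tau^2)$. It contributes at most $(1+o(1))\sqrt{pM}$. The large part has at most $m/\tau^2$ entries, so its $\ell_1$ norm is at most $D\sqrt m/\tau$. By (14), it contributes at most $p^{1/2+o(1)}=o(\sqrt{pM})$.

For KAN, (10) gives $R\le sE\|\xi\|_\infty+\gamma sp/k$. The first term is negligible because $s\le D$. Since $m=o(p)$, we have $s/k\to0$. Lemma 1 then gives $ps^2/k^2\le(1+o(1))M$, which proves (b).

(c) $M\ge(1-o(1))Dh$. Choose $\theta\in K$ of length $D$, and let $j=\lfloor D/h\rfloor$. If $\|\theta\|_{(j)}<D$, all entries after the $j$ largest have size at most $D/j\le2h$. Their squares then sum to at most $4h^2m=o(D^2)$. In either case $\|\theta\|_{(j)}\ge(1-o(1))D$.

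Keep the $j$ largest entries, make them positive and average over their permutations. For fixed $\eta\in(0,1)$ and large $p$, this shows that $K$ contains every vector with $j$ entries equal to $\mu=(1-\eta)h$ and the rest zero.

We now use the standard single-spike prior (Johnstone 2019, Chap. 8). Form $j$ blocks of length $L=\lfloor p/j\rfloor$. Independently in each block, put a spike of height $\mu$ at a uniform position. By (14), $\log L=(1/2+o(1))h^2$.

In one block, let $Z_1$ be the noise at the spike and $Z_2,\dots,Z_L$ the noise elsewhere. The posterior probability of the true position is

$$\frac{e^{\mu^2+\mu Z_1}}{e^{\mu^2+\mu Z_1}+\sum_{i\ge2}e^{\mu Z_i}}\le\frac{e^{\mu Z_1}}{\#\{i\ge2:Z_i\ge\mu\}}.$$

The count is binomial with mean $\exp\{(h^2-\mu^2)/2+o(h^2)\}$, whereas $\mu Z_1=O_P(h)$. So the posterior probability tends to zero in probability, and each block has Bayes risk at least $(1-o(1))\mu^2$. Summing over blocks and letting $\eta\downarrow0$ proves (c).

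Combining (a)–(c) with $\min(x,z)\le x^{1/3}z^{2/3}$ gives

$$\frac RM\le(1+o(1))\min\Big\{\frac M{h^2},\ \gamma\sqrt{\frac pM}\Big\}\le(1+o(1))\Big(\frac{\gamma^2p}{h^2}\Big)^{1/3}.$$

*Lower bound.* Put $A=(\gamma^2ph)^{1/3}$ and $\rho=\sqrt{Ah}$, so that $\gamma\rho\sqrt p=A^2$. Let $K=\operatorname{conv}(AB_1\cup B)$, where $B$ is chosen as follows.

- For the symmetric class, take $B=\rho B_2\cap B_\infty$.
- For KAN, take $B=(A/k)B_\infty$ with $k=\lceil A\sqrt p/\rho\rceil$, so that $K=K_{k,A}$.

For large $p$, both choices satisfy $B\subseteq\rho B_2\cap B_\infty$. Both also satisfy

$$\max_{v\in B}\xi'v=(1+o_P(1))A^2.\tag{15}$$

Indeed, in the first case $\rho\xi/\|\xi\|_2\in B$ with probability tending to one. In the second case the maximum equals $(A/k)\|\xi\|_1$.

Soft thresholding at level $h$ has risk at most $E(|Z|-h)_+^2+\min(\theta_j^2,1+h^2)$ at a coordinate $\theta_j$, where $Z$ is standard normal (Donoho and Johnstone 1994b; Johnstone 2019, Chap. 8). The first terms sum to at most $pe^{-h^2/2}=p^{1/3}=o(Ah)$.

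For the second terms, put $H=\sqrt{1+h^2}$ and write $\theta=tu+(1-t)v$ with $t\in[0,1]$, $u\in AB_1$ and $v\in B$. Considering the cases $t|u_j|\le H$ and $t|u_j|>H$, and using $|v_j|\le1$, gives

$$\min(\theta_j^2,H^2)\le(H+2)\,t|u_j|+(1-t)v_j^2.$$

The sum over $j$ is at most $\max\{(H+2)A,\rho^2\}$. Hence $M\le(1+o(1))Ah$.

Now take $\beta=Ae_1$. If $\hat\beta_K\in B$, then $\|w\|_2\ge A-1$. Otherwise $\hat\beta_K$ is a convex combination that gives positive weight to a point of $AB_1$. Since $\hat\beta_K$ maximizes $r'b$ over $K$, so does that point. With $r=\xi-w$, we obtain

$$A(\|\xi\|_\infty+\|w\|_2)\ge A\|r\|_\infty\ge\max_{v\in B}r'v\ge\max_{v\in B}\xi'v-\rho\|w\|_2.$$

By (15), $\rho=o(A)$ and $\|\xi\|_\infty=o_P(A)$, both cases give $\|w\|_2\ge(1-o_P(1))A$. Thus $R\ge(1-o(1))A^2$, and

$$R/M\ge(1-o(1))A/h=(1-o(1))(\gamma^2p/h^2)^{1/3}.\qquad□$$

### Proof of Theorem 5

(i) By Lemma 2, we may assume that $p$ is large. Put $s_0=(p/\sqrt{\log p})^{1/5}$, so that $s_0^2=(p^2/\log p)^{1/5}$. The ball of radius $s$ satisfies $sB_1\subseteq K\subseteq sB_\infty$.

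If $s\le s_0$, every $\theta\in K$ has $\theta_j^2\le s_0^2\min(\theta_j^2,1)$. Hence $R\le4D^2\le4s_0^2m\lesssim s_0^2M$.

If $s>s_0$, then $M\gtrsim\psi_p(s_0)\asymp s_0\sqrt{\log p}$. Lemma 2 gives $R/M\lesssim\{p/(s_0\sqrt{\log p})\}^{1/2}=s_0^2$.

(ii) Subscripts $1$ and $2$ now refer to the groups. Since $p=s^5\sqrt{\log p}$, for large $p$ we have

$$p/k_2=(1+o(1))sd,\qquad ps^2/k_2^2\le d,\qquad s^2d\le p,\qquad s\le k_2.$$

When $C=I$, estimate the first group by ordinary least squares and apply Theorem 1 to the second. With Lemma 1, this gives

$$M\lesssim d+\psi_{p-d}(s)+ps^2/k_2^2\lesssim d.$$

By (11), for large $p$ and with probability at least $1/2$, both $\|\xi_1\|_2\le2\sqrt d$ and $\|\xi_2\|_1\ge(p-d)/2$. On this event, suppose that a point on the path has $\|w\|_2<s\sqrt d/(16\kappa)$. The dual norm of $r$ is $\Lambda=\max\{\|r_1\|_1,\|r_2\|^*_{(k_2)}\}$, so

$$\Lambda\ge\frac{\|r_2\|_1}{k_2}\ge\frac{(p-d)/2-p/16}{k_2}\ge\frac{sd}4.$$

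Since $\|\beta_1\|_2=s\sqrt d$, we have $\hat\beta_1\ne0$. Equality in (9) then forces $\|r_1\|_1=\Lambda$. Therefore

$$\Lambda\le\sqrt d\,(\|\xi_1\|_2+\kappa\|w\|_2)\le2d+sd/16,$$

which is a contradiction once $s>11$. Every point on the path thus satisfies $\|w\|_2^2\ge s^2d/(16\kappa)^2\gtrsim s^2M$. □
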